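# Strong convergence of a shrinking projection method for families of Lipschitz mappings under a sharp angle condition in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mapping $T$ is pseudocontractive when the increments of $I-T$ never make an obtuse angle with the increments of the argument. We study Lipschitz mappings for which the cosine of this angle need only be at least $-\gamma(t)$, where $t\in[0,1]$ is the normalized difference quotient of $I-T$ and $\gamma:[0,1]\to[0,1]$ is continuous and nondecreasing. Suppose that $\gamma(0)=0$ and $\gamma(1)<1$. Then a shrinking projection method, which uses $\gamma$ and the Lipschitz constants, converges strongly to the nearest common fixed point of a countable family of such mappings, whenever a common fixed point exists. If either condition fails, no deterministic method based on evaluations converges for all such pairs in all Hilbert spaces. For $\gamma(t)=ct^a$ with $0<c<1$ and $0<a\le1$, and a fixed number $N\ge2$ of mappings in infinite dimension, the optimal deterministic worst-case residual after $n$ evaluations has order $n^{-a/(1+a)}$, and our method attains it.

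*Keywords:* Pseudocontractive mapping; Shrinking projection algorithm; Common fixed point; Cohypomonotone operator; Optimal rate

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $F(T)$ is the fixed point set of a mapping $T:C\to C$.

**Definition 1.1** ([1]). Consider the inequality
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C. \tag{1.1}$$
The mapping $T$ is a *strict pseudocontraction* if (1.1) holds with some $k<1$, and a *pseudocontraction* if it holds with $k=1$.

With $A=I-T$ and $\rho=(k-1)/2$, inequality (1.1) reads
$$\langle Ax-Ay,x-y\rangle\ge-\rho\|Ax-Ay\|^2. \tag{1.2}$$
Thus pseudocontractions correspond to monotone operators. For $\rho>0$, an operator satisfying (1.2) is called *cohypomonotone* [2]. If (1.2) is required only at a zero $y$ of $A$, it is called the *weak Minty condition* [3].

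Ishikawa [4] approximated fixed points of Lipschitz pseudocontractions on compact sets. Projection methods give strong convergence without compactness. For nonexpansive mappings, these include the hybrid method of Nakajo and Takahashi [5] and the shrinking projection method of Takahashi, Takeuchi and Kubota [6]. Zhou [7] and Yao, Liou and Marino [8], respectively, adapted them to a Lipschitz pseudocontraction. Tang, Peng and Liu then obtained the following theorem for finite families.

**Theorem 1.1** ([9, Theorem 3.1]). *Let $T_1,\dots,T_N:C\to C$ be $L$-Lipschitz pseudocontractions, $L\ge1$, with $F=\bigcap_iF(T_i)\ne\emptyset$. Let $\alpha_n,\beta_n\in(0,1)$ satisfy $\inf_n\alpha_n>0$, $\sup_n\alpha_n<(1+L)^{-2}$ and $\beta_n\to0$. Take $x_0\in H$ and $C_1=C$, let $[n]$ run cyclically through the indices, write $A_{[n]}=I-T_{[n]}$, and set*
$$\begin{cases}
x_n=P_{C_n}x_0,\\
z_n=(1-\beta_n)x_n+\beta_nT_{[n]}x_n,\qquad y_n=(1-\alpha_n)x_n+\alpha_nT_{[n]}z_n,\\
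C_{n+1}=\{z\in C_n:\|\alpha_nA_{[n]}y_n\|^2\le2\alpha_n\langle x_n-z,A_{[n]}y_n\rangle\\
\qquad\qquad\qquad+2\alpha_n\beta_nL\|A_{[n]}x_n\|\,\|y_n-x_n+\alpha_nA_{[n]}y_n\|\}.
\end{cases}\tag{1.3}$$
*Then $x_n\to P_Fx_0$ in norm.*

Later work gave other schemes for families of Lipschitz pseudocontractions [10] and resolvent-based hybrid schemes for countable families of monotone operators [11]. Beyond monotonicity, the closest results known to us concern one $L$-Lipschitz operator, possibly with an added maximal monotone term, in the range $\rho L<1$. Alacaoglu, Kim and Wright [12] reach residual $\varepsilon$ with $O(\varepsilon^{-1})$ evaluations in the cohypomonotone case and $O(\varepsilon^{-2})$ in the weak Minty case, up to logarithms. Pethick, Mavrothalassitis and Cevher [13] remove the logarithm in the latter case by half-space projections. Related quadratic inequalities are studied in [14].

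We ask how far pseudocontractivity can be weakened before the conclusion of Theorem 1.1 becomes unattainable by any method. To make the question precise, we use a scale of classes that runs from the Lipschitz pseudocontractions to all Lipschitz mappings.

**Definition 1.2.** A *gauge* is a continuous nondecreasing function $\gamma:[0,1]\to[0,1]$. It is *admissible* if $\gamma(0)=0$ and $\gamma(1)<1$. Given $L\ge1$, we call $T:C\to C$ an *$(L,\gamma)$-pseudocontraction* if $A=I-T$ is $L$-Lipschitz and, for all distinct $x,y\in C$,
$$\langle Ax-Ay,x-y\rangle\ge-\gamma\!\left(\frac{\|Ax-Ay\|}{L\|x-y\|}\right)\|Ax-Ay\|\,\|x-y\|. \tag{1.4}$$

In the terminology of [15], this confines the scaled relative graph of $A$ to a region of the plane. The gauge $\gamma\equiv0$ gives the Lipschitz pseudocontractions, and $\gamma\equiv1$ gives all Lipschitz mappings. The cohypomonotone case with $\rho L<1$ is the admissible gauge $\gamma(t)=\rho Lt$. Admissible gauges cover considerably more.

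**Example 1.1.** Let $0<a,c<1$, and regard complex $\ell^2$ as a real Hilbert space. Define $(Ax)_j=\zeta_jx_j$, where $|\zeta_j|=1/j$ and $\operatorname{Re}\zeta_j=-cj^{-1-a}$. Hölder's inequality gives
$$\langle Ax,x\rangle\ge-c\|Ax\|^{1+a}\|x\|^{1-a}.$$
Hence $T=I-A$ is a $(1,ct^a)$-pseudocontraction with $F(T)=\{0\}$. At the $j$th unit vector, $\langle Ax,x\rangle/\|Ax\|^2=-cj^{1-a}$. So $T$ satisfies (1.1) for no $k$, and $A$ satisfies the weak Minty condition for no $\rho$.

We now describe the method. For a gauge $\gamma$ and $\lambda>0$, put
$$\eta_\gamma(\lambda)=\max_{0\le t\le1}\{\gamma(t)-\lambda t/4\}.$$
Let each $T_i$ be an $(L_i,\gamma_i)$-pseudocontraction. Choose indices $i_n$ and numbers $\lambda_n\ge1$, and write $\eta_n=\eta_{\gamma_{i_n}}(\lambda_n)$. The projections take place in the Hilbert space $H\times\mathbb R$. Given $x_0\in H$, start from $C_1=\{(z,r)\in C\times\mathbb R:\|z-x_0\|\le r\}$ and set
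$$\begin{cases}
(x_n,r_n)=P_{C_n}(x_0,0),\\
\text{find }y_n\in C\text{ such that }v_n=\lambda_nL_{i_n}^{-1}(y_n-T_{i_n}y_n)\text{ satisfies }\|x_n-y_n-v_n\|\le\frac14\|v_n\|,\\
C_{n+1}=\{(z,r)\in C_n:\langle v_n,z-y_n\rangle\le\frac14\|v_n\|^2+\eta_n\|v_n\|(\|y_n-x_0\|+r)\}.
\end{cases}\tag{1.5}$$
For admissible gauges, we construct $y_n$ from finitely many evaluations of $T_{i_n}$.

The use of an inexact resolvent with a relative error test to produce a half-space is due to Solodov and Svaiter [16,17]. A vanishing slack in the half-spaces was used by Kim and Xu [18] for asymptotically nonexpansive mappings on bounded sets. The extra variable $r$ in (1.5) removes the need for a bound on $C$ or on the distance to a solution.

We prove three results.

1. For countable families with admissible gauges and a common fixed point, (1.5) with suitable $i_n$ and $\lambda_n$ converges strongly to $P_Fx_0$ (Theorem 3.1).

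2. Admissibility is necessary for deterministic methods, already for two mappings. Without it, the worst-case residual does not tend to zero in any infinite-dimensional space. In a nonseparable space, every such method fails to converge on some pair with a common fixed point (Theorem 3.3).

3. Let $\gamma$ be concave and admissible, and suppose that
$$\int_0^1\frac{\sqrt{\gamma(t)}}{t}\,dt<\infty. \tag{1.6}$$
For a fixed number $N\ge2$ of mappings in infinite dimension, the optimal deterministic worst-case residual after $n$ evaluations has the order of
$$\omega_\gamma(n)=\min_{0<t\le1}\Big\{\gamma(t)+t+\frac1{nt}\Big\}, \tag{1.7}$$
and the best iterate of (1.5) attains this order (Theorem 3.2 and Corollary 3.4).

## 2. Preliminaries

We write $\to$ for strong convergence, and $f\asymp g$ when $f/g$ lies between two positive constants. The first lemma is standard.

**Lemma 2.1.** *The projection $P_Q$ onto a nonempty closed convex subset $Q$ of a Hilbert space is nonexpansive, and*
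$$\|z-P_Qx\|^2\le\|z-x\|^2-\|P_Qx-x\|^2\qquad\text{for all }x\text{ and all }z\in Q.$$

If $T$ is an $(L,\gamma)$-pseudocontraction, then $(1-L^{-1})I+L^{-1}T$ is a $(1,\gamma)$-pseudocontraction on $C$ with the same fixed points. In the rest of this section, $T$ is a $(1,\gamma)$-pseudocontraction, $\gamma$ is admissible, and
$$A=I-T,\qquad G_\lambda=I+\lambda A,\qquad M=(1-\gamma(1)^2)^{-1/2},\qquad\eta=\eta_\gamma.$$
The function $\eta$ is continuous and nonincreasing. Since $0\le\eta(\lambda)\le\gamma(\min\{1,4/\lambda\})$, it tends to zero as $\lambda\to\infty$.

**Lemma 2.2.** *For $x,y\in C$ and $\lambda>0$,*
$$\max\{\|x-y\|,\lambda\|Ax-Ay\|\}\le M\|G_\lambda x-G_\lambda y\|, \tag{2.1}$$
$$\langle Ax-Ay,x-y\rangle\ge-\eta(\lambda)\|Ax-Ay\|\,\|x-y\|-\tfrac\lambda4\|Ax-Ay\|^2, \tag{2.2}$$
$$\|G_\lambda x-G_\lambda y\|^2\ge(1-2\eta(\lambda)^2)\|x-y\|^2. \tag{2.3}$$

**Proof.** Put $a=\|x-y\|$ and $b=\lambda\|Ax-Ay\|$. By (1.4),
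$$\|G_\lambda x-G_\lambda y\|^2\ge a^2+b^2-2\gamma(1)ab\ge(1-\gamma(1)^2)\max\{a,b\}^2,$$
which is (2.1). Inequality (2.2) follows from $\gamma(t)\le\eta(\lambda)+\lambda t/4$. It gives $\|G_\lambda x-G_\lambda y\|^2\ge a^2-2\eta(\lambda)ab+b^2/2$, and minimizing over $b$ proves (2.3). □

We call $y\in C$ a *$(\lambda,\sigma)$-step from $x$* if
$$\|G_\lambda y-x\|\le\sigma\lambda\|Ay\|.$$
The second line of (1.5) asks for a $(\lambda_n,\frac14)$-step for the normalized mapping. The *cost* of a procedure is the number of evaluations of $T$ that it uses. The cost of a step includes the evaluation of $Ty$.

The next proof starts from the classical continuation of the resolvent in its parameter, familiar for accretive operators [19].

**Lemma 2.3.** *For every $\lambda>0$ and $x\in C$, there is a unique $J_\lambda x\in C$ with $G_\lambda J_\lambda x=x$. Given $s>0$ and $0<\sigma<1$, there is $K=K(\gamma,\sigma,s)$ such that, for all $\lambda\ge1$ and $x\in C$, a $(\lambda,\sigma)$-step from $x$ can be computed at cost at most $K\lambda^{1+s}$.*

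**Proof.** Uniqueness follows from (2.1). A *halving procedure at level $\lambda$* takes $x,y\in C$ and returns $y'\in C$ with
$$\|y'-J_\lambda x\|\le\tfrac12\|y-J_\lambda x\|.$$
Since $T$ is $2$-Lipschitz, for $\lambda\le1/3$ the mapping $y\mapsto(x+\lambda Ty)/(1+\lambda)$ is a $\frac12$-contraction of $C$. This gives both $J_\lambda$ and a halving procedure.

Now let $0<\theta,\delta<1$. Suppose that $J_{\theta\lambda}$ exists and has a halving procedure, and that for each $x\in C$ the self-mapping
$$\Phi(y)=J_{\theta\lambda}(\theta x+(1-\theta)y)$$
of $C$ is a $(1-\delta)$-contraction. Its fixed point $y^*$ satisfies $G_\lambda y^*=x$, so $J_\lambda$ exists. Starting from $y$, use $\lceil\log_2(4/\delta)\rceil$ halvings at level $\theta\lambda$ to obtain $y'$ with
$$\|y'-\Phi(y)\|\le\tfrac\delta4\|y-\Phi(y)\|\le\tfrac\delta2\|y-y^*\|.$$
Then $\|y'-y^*\|\le(1-\delta/2)\|y-y^*\|$. Repeating this $\lceil2/\delta\rceil$ times gives a halving procedure at level $\lambda$ that makes
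$$c(\delta)=\lceil2/\delta\rceil\,\lceil\log_2(4/\delta)\rceil$$
calls at level $\theta\lambda$.

By (2.1), we may always take $\theta=1-1/(2M)$ and $\delta=1/2$. Induction therefore reaches every level, with a cost that is bounded on bounded sets of levels.

Next fix an integer $B\ge2$. By (2.3), we may take $\theta=1/B$ and $\delta=1/(2B)$ once $\lambda$ exceeds a threshold depending only on $\gamma$ and $B$. The cost of halving is then $O(\lambda^{p_B})$ for $\lambda\ge1$, where
$$p_B=\frac{\log c(1/(2B))}{\log B}\to1\qquad(B\to\infty).$$
Choose $B$ with $p_B<1+s$.

Finally, perform $k=\lceil\log_2(4(1+\lambda)/\sigma)\rceil$ halvings, starting from $x$. The result $y$ satisfies $\|y-J_\lambda x\|\le2^{-k}\|x-J_\lambda x\|\le2^{1-k}\|x-y\|$. Thus $e=G_\lambda y-x$ satisfies
$$\|e\|\le(1+\lambda)2^{1-k}\|x-y\|\le\tfrac\sigma2(\lambda\|Ay\|+\|e\|),$$
and so $\|e\|\le\sigma\lambda\|Ay\|$. □

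**Lemma 2.4.** *Let $\lambda\ge1$ satisfy $\eta(\lambda)\le1/5$. Let $x_0\in H$, let $y$ be a $(\lambda,\frac14)$-step from $x\in C$, and put $v=\lambda Ay$ and*
$$Q=\{(z,r)\in H\times\mathbb R:\langle v,z-y\rangle\le\tfrac14\|v\|^2+\eta(\lambda)\|v\|(\|y-x_0\|+r)\}.$$

(i) *If $p\in F(T)$ and $r\ge\|p-x_0\|$, then $(p,r)\in Q$.*

(ii) *If $(z,r)\in Q$ and $r\ge0$, then $\|Ax\|\le9\|z-x\|+9\eta(\lambda)(\|x-x_0\|+r)$.*

*Moreover, $F(T)$ is closed and convex.*

**Proof.** For (i), apply (2.2) to $y$ and $p$, multiply by $\lambda$, and use $\|y-p\|\le\|y-x_0\|+r$.

For (ii), the inequality $\|x-y-v\|\le\frac14\|v\|$ gives
$$\langle v,x-y\rangle\ge\tfrac34\|v\|^2,\qquad\|x-y\|\le\tfrac54\|v\|,\qquad\|Ax\|\le\|Ay\|+\|x-y\|\le\tfrac94\|v\|.$$
We may therefore assume that $v\ne0$. Dividing the inequality defining $Q$ by $\|v\|$, we get
$$\tfrac34\|v\|-\|z-x\|\le\tfrac14\|v\|+\eta(\lambda)\big(\tfrac54\|v\|+\|x-x_0\|+r\big).$$
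Hence $\frac14\|v\|\le\|z-x\|+\eta(\lambda)(\|x-x_0\|+r)$, which proves (ii).

The set $F(T)$ is closed by continuity. Let $x$ lie on the segment joining $p_1,p_2\in F(T)$. Take $x_0=x$, $r=\|p_1-p_2\|$, and a step supplied by Lemma 2.3. By (i) and the convexity of $Q$, we have $(x,r)\in Q$. By (ii), $\|Ax\|\le9\eta(\lambda)r$ for all large $\lambda$, so $Ax=0$. □

These lemmas suffice for strong convergence. For the optimal rate, we need steps whose cost is linear in $\lambda$. The following construction replaces the recursion over levels by a single iteration that averages its own past over all dyadic time scales. Averaging the past goes back to Mann [20], anchoring to Halpern [21], and the correction $w_n=u_n-hAy_n$ to [16].

**Lemma 2.5.** *Suppose that (1.6) holds, and put $\epsilon=1/(8M)$. There is $K=K(\gamma)$ such that, for all $\lambda\ge1$ and $x\in C$, a $(\lambda,\epsilon)$-step from $x$ can be computed at cost at most $K\lambda$, using projections onto $C$.*

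**Proof.** *Step 1: constants.* Put $m=96M$. For $0<\delta\le1/2$, define
$$\theta_j=\big(120m\,\gamma(2^{-j}\delta)+2^{1-j}\delta^2\big)^{1/2},\qquad j\ge0.$$
Since
$$\sum_{j\ge0}\sqrt{\gamma(2^{-j}\delta)}\le\frac1{\log2}\int_0^{2\delta}\frac{\sqrt{\gamma(t)}}t\,dt,$$
we can fix $\delta$ so that $\sum_j\theta_j\le1$. Set
$$h=\frac{40m}\delta,\quad\sigma=\frac\delta{20m},\quad b_j=1+\sum_{k\ge j}\theta_k,\quad\nu_{j+1}=2^{-j-1}\theta_j,\quad\nu_0=1-\sum_{j\ge1}\nu_j.$$
Then $1\le b_j\le2$, $\nu_j\ge0$, $\sum_j2^j\nu_j\le2$, $\sigma\le\epsilon$ and $M\sigma\le1/16$.

By Lemma 2.3, the cost of an $(h,\sigma)$-step is bounded by a constant depending only on $\gamma$. That lemma also settles the case $1\le\lambda\le h$.

Call $(u,y)\in C\times C$ *$\lambda$-good* if $y$ is both an $(h,\sigma)$-step from $u$ and a $(\lambda,\epsilon)$-step from $x$. One $(h,\sigma)$-step from $u=x$ gives an $h$-good pair. We prove the following claim.

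> If $h\le\lambda'\le\lambda\le(1+\epsilon)\lambda'$, then a $\lambda$-good pair can be obtained from a $\lambda'$-good pair by at most $\lceil m\lambda/h\rceil$ steps of type $(h,\sigma)$.

The lemma follows by applying the claim along $h,(1+\epsilon)h,(1+\epsilon)^2h,\dots$, ending at the required level, and summing a geometric series.

*Step 2: the iteration.* Let $(u_0,y_0)$ be $\lambda'$-good, and put $\mu=h/\lambda\le1$ and $D=\lambda\|Ay_0\|$. Then
$$\|G_\lambda y_0-x\|\le(\lambda-\lambda'+\epsilon\lambda')\|Ay_0\|\le2\epsilon D. \tag{2.4}$$
If $D=0$, the pair is already $\lambda$-good. Otherwise put $\beta=\mu D/m$ and $\ell=\lceil m/\mu\rceil$, so that $D\le\ell\beta\le2D$.

Whenever $y_n$ is an $(h,\sigma)$-step from $u_n$, write
$$a_n=hAy_n,\qquad w_n=u_n-a_n,\qquad e_n=y_n-w_n=G_hy_n-u_n.$$
Thus $\|e_n\|\le\sigma\|a_n\|$ and $\|a_0\|=m\beta$. Define moving anchors by
$$c_0=w_0+a_0/\mu=G_\lambda y_0-e_0,\qquad c_n=c_0+\frac n\ell(x-c_0)\quad(0\le n\le\ell).$$
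By (2.4), $\|x-c_0\|\le(2\epsilon+\sigma)D\le D$. For $n<0$, give all these quantities their values at $n=0$. For $n=1,\dots,\ell$, set
$$\bar w_n^k=2^{-k}\sum_{i=1}^{2^k}w_{n-i},\qquad\bar w_n=\sum_{k\ge0}\nu_k\bar w_n^k,\qquad z_n=\mu c_n+(1-\mu)\bar w_n,\qquad u_n=P_Cz_n, \tag{2.5}$$
and compute an $(h,\sigma)$-step $y_n$ from $u_n$. Here $\bar w_n$ is a finite convex combination of $w_0,\dots,w_{n-1}$. By the choice of $c_0$, (2.5) also holds for $n\le0$, with $z_n=u_0$.

*Step 3: estimates at every scale.* Write $\Delta_jw_n=w_n-w_{n-2^j}$, and use the same notation for the other sequences. We show that, for all $n\le\ell$,
$$\|\Delta_jw_n\|\le2^jb_j\beta\quad(j\ge0),\qquad\|a_n\|\le8m\beta. \tag{2.6}$$
This is clear for $n\le0$. Let $1\le n\le\ell$, and assume (2.6) at all earlier times.

For every $k$, the vector $\Delta_j\bar w_n^k$ is an average of vectors $\Delta_jw_{n-i}$ with $i\ge1$. Its norm is therefore at most $2^jb_j\beta$. For $k=j+1$, cancellation gives a better bound:
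$$\|\Delta_j\bar w_n^{j+1}\|=\Big\|2^{-j-1}\sum_{i=1}^{2^j}\Delta_{j+1}w_{n-i}\Big\|\le2^jb_{j+1}\beta.$$
Consequently $\|\Delta_j\bar w_n\|\le2^j(b_j-\nu_{j+1}\theta_j)\beta$. Also $\|\Delta_jc_n\|\le2^j\beta$ and $b_j-\nu_{j+1}\theta_j\ge1$. Since $P_C$ is nonexpansive,
$$\|\Delta_ju_n\|\le2^j(b_j-\nu_{j+1}\theta_j)\beta=\big(2^jb_j-\tfrac12\theta_j^2\big)\beta. \tag{2.7}$$

By (2.1), and (2.7) with $j=0$,
$$\|a_n-a_{n-1}\|\le M(2\beta+\sigma\|a_n\|+\sigma\|a_{n-1}\|).$$
As $M\sigma\le1/16$, this gives the preliminary bound $\|a_n\|\le12m\beta$. Hence, for every $j$,
$$\|\Delta_ja_n\|\le20m\beta,\qquad\|\Delta_je_n\|\le\delta\beta.$$

Suppose that $W:=\|\Delta_jw_n\|>2^jb_j\beta$ for some $j$. Then $W/2\le\|\Delta_jy_n\|\le3W/2$, and
$$\frac{\|Ay_n-Ay_{n-2^j}\|}{\|\Delta_jy_n\|}\le\frac{40m}{2^jh}=2^{-j}\delta.$$
Using $u_n=w_n+a_n$, $w_n=y_n-e_n$ and (1.4), we obtain
$$\begin{aligned}
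W^2-\|\Delta_ju_n\|^2&=-2\langle\Delta_jy_n,\Delta_ja_n\rangle+2\langle\Delta_je_n,\Delta_ja_n\rangle-\|\Delta_ja_n\|^2\\
&\le2\gamma(2^{-j}\delta)\|\Delta_ja_n\|\,\|\Delta_jy_n\|+\|\Delta_je_n\|^2\\
&\le\big(60m\,\gamma(2^{-j}\delta)+2^{-j}\delta^2\big)\beta W=\tfrac12\theta_j^2\beta W.
\end{aligned}$$
On the other hand, (2.7) gives
$$W^2-\|\Delta_ju_n\|^2\ge W(W-\|\Delta_ju_n\|)>\tfrac12\theta_j^2\beta W.$$
This contradiction proves the first part of (2.6).

In particular, $\|w_i-w_{i-1}\|\le2\beta$ for all $i\le n$. It follows that
$$\|\bar w_n-w_n\|\le2\beta\sum_k2^k\nu_k\le4\beta \tag{2.8}$$
and
$$\|c_n-w_n\|\le\|c_n-c_0\|+\|c_0-w_0\|+\|w_0-w_n\|\le D+D+4D.$$
Thus $\|z_n-w_n\|\le6m\beta+4\beta\le7m\beta$. Since $y_n\in C$,
$$\|a_n\|\le\|u_n-y_n\|+\|e_n\|\le\|z_n-y_n\|+\|e_n\|\le7m\beta+2\sigma\|a_n\|.$$
This gives $\|a_n\|\le8m\beta$ and completes the induction.

*Step 4: the last pair is $\lambda$-good.* By (2.6), $\|e_n\|\le\beta$, so every $w_n$ is within distance $\beta$ of $C$. Since $c_\ell=x\in C$ and $C$ is convex, $\|u_\ell-z_\ell\|\le\beta$. Now
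$$\mu(G_\lambda y_\ell-x)=\mu e_\ell+(u_\ell-z_\ell)+(1-\mu)(\bar w_\ell-w_\ell).$$
Together with (2.8), this yields
$$\|G_\lambda y_\ell-x\|\le6\beta/\mu=\epsilon D/2.$$
By (2.1) and (2.4), $\lambda\|Ay_\ell-Ay_0\|\le\frac52M\epsilon D\le D/2$. Hence $\lambda\|Ay_\ell\|\ge D/2$, and $y_\ell$ is a $(\lambda,\epsilon)$-step from $x$. This proves the claim. □

## 3. Main results

**Theorem 3.1.** *Let $\{T_i\}$ be a finite or countable family of self-mappings of $C$, where $T_i$ is an $(L_i,\gamma_i)$-pseudocontraction and $\gamma_i$ is admissible. Put $F=\bigcap_iF(T_i)$. In (1.5), assume that*

(i) *every index occurs infinitely often in $\{i_n\}$;*

(ii) *$\eta_n\le1/5$ for all $n$, and $\eta_n\to0$.*

*If $F\ne\emptyset$, then $\{x_n\}$ is well defined and converges strongly to $P_Fx_0$. If $F=\emptyset$, then either some $C_n$ is empty or $r_n\to\infty$.*

Condition (ii) can always be met by taking $\lambda_n$ large enough. No uniformity in $i$ is required of $L_i$ or $\gamma_i$.

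**Proof.** The sets $C_n$ are closed and convex, and Lemma 2.3 supplies $y_n$. Thus the iteration continues as long as $C_n\ne\emptyset$. Write
$$\xi_n=(x_n,r_n),\qquad d_n=\|\xi_n-(x_0,0)\|.$$
Since $\|x_n-x_0\|\le r_n$,
$$\sqrt2\,\|x_n-x_0\|\le d_n\le\sqrt2\,r_n. \tag{3.1}$$

Suppose first that all $C_n$ are nonempty. They decrease, so Lemma 2.1 gives
$$\|\xi_k-\xi_n\|^2\le d_k^2-d_n^2,\qquad k\ge n. \tag{3.2}$$
In particular, $\{d_n\}$ is nondecreasing. Since $\xi_{n+1}\in C_{n+1}$, Lemma 2.4(ii) gives
$$L_{i_n}^{-1}\|x_n-T_{i_n}x_n\|\le9\|x_{n+1}-x_n\|+9\sqrt2\,\eta_nd_n. \tag{3.3}$$
If $\{d_n\}$ is bounded, then (3.2) shows that $x_n\to x^*$ for some $x^*\in C$, and the right side of (3.3) tends to zero. Fix $i$ and pass to the limit along those $n$ for which $i_n=i$. By continuity, $T_ix^*=x^*$. Hence $x^*\in F$. In view of (3.1), this proves the assertion for $F=\emptyset$.

Now let $F\ne\emptyset$. By Lemma 2.4, $F$ is closed and convex. Put $p=P_Fx_0$ and $R=\|p-x_0\|$. Lemma 2.4(i) and induction show that $(p,R)\in C_n$ for every $n$. The sequence is therefore well defined, and
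$$d_n\le\sqrt2\,R. \tag{3.4}$$
By the preceding paragraph, $x_n\to x^*\in F$. By (3.1) and (3.4), $\|x^*-x_0\|\le R$, so $x^*=p$. □

**Remark 3.1.** For Lipschitz pseudocontractions, take $\gamma_i\equiv0$ and $\lambda_n=1$. The half-spaces then do not involve $r$, so (1.5) is an ordinary shrinking projection method in $H$. The number of evaluations per iteration is bounded by an absolute constant. Thus Theorem 3.1 covers every family in Theorem 1.1, with (1.5) in place of (1.3). It also covers mappings such as that of Example 1.1.

We turn to rates. For a finite family $T_1,\dots,T_N$, put
$$\operatorname{res}(x)=\max_i\|x-T_ix\|.$$
A *deterministic method* is given $H,C,x_0,N,L$ and $\gamma$. It repeatedly chooses an index $i$ and a point $x\in C$ as a function of the previous answers, and receives $T_ix$. After $n$ answers, it names an output $\hat x_n\in C$. Only these evaluations are counted. All other operations, including projections, are unrestricted. We use (1.7) for all real arguments that are at least $1$.

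**Theorem 3.2.** *Let $\gamma$ be concave and admissible. Let $T_1,\dots,T_N$ be $(L,\gamma)$-pseudocontractions on $C$ with $F\ne\emptyset$, and put $R=\|x_0-P_Fx_0\|$. Fix $s>0$; if (1.6) holds, $s=0$ is also allowed. Run (1.5) with the following choices:*

(i) *$i_k$ maximizes $\|x_k-T_ix_k\|$;*

(ii) *$\lambda_k$ is the least $\lambda\ge1$ with $\eta_\gamma(\lambda)\le1/(5\sqrt k)$;*

(iii) *$y_k$ is computed by Lemma 2.3 if $s>0$, and by Lemma 2.5 if $s=0$.*

*Then $x_k\to P_Fx_0$. Let $\hat x_n$ have the least residual among the iterates whose residuals have been computed within $n$ evaluations, with $\hat x_n=x_1$ if there are none. Then*
$$\operatorname{res}(\hat x_n)\le KLR\,\omega_\gamma\big(n^{1/(1+s)}\big),\qquad n\ge1,$$
*where $K$ depends only on $\gamma$, $N$ and $s$.*

**Proof.** We may assume that $L=1$. Inequalities (3.1)–(3.4) hold for any choice of indices. Here they give
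$$\operatorname{res}(x_j)\le9\|x_{j+1}-x_j\|+\frac{4R}{\sqrt j},\qquad\sum_{j\ge1}\|x_{j+1}-x_j\|^2\le2R^2.$$
So the limit of $\{x_j\}$ lies in $F$, and it equals $P_Fx_0$ as before. There are at least $k/2$ integers $j\in[k/2,k]$, and one of them satisfies $\|x_{j+1}-x_j\|\le2R/\sqrt k$. Therefore
$$\min_{j\le k}\operatorname{res}(x_j)\le\frac{24R}{\sqrt k}. \tag{3.5}$$

Let $K_0\lambda^{1+s}$ bound the cost of a $(\lambda,\frac14)$-step, and put $K_1=N+K_0$. Since $\{\lambda_k\}$ is nondecreasing, the first $k$ iterations cost at most
$$k(N+K_0\lambda_k^{1+s})\le(K_1k\lambda_k)^{1+s}. \tag{3.6}$$

Put $q=n^{1/(1+s)}$, and choose $t\in(0,1]$ with
$$w:=\omega_\gamma(q)=\gamma(t)+t+\frac1{qt}.$$
By concavity and monotonicity, $\gamma(\tau)\le\gamma(t)(1+\tau/t)\le w+w\tau/t$ for all $\tau\in[0,1]$. Hence
$$\eta_\gamma(4w/t)\le w,\qquad1\le4w/t\le4w^2q. \tag{3.7}$$

Let $k=\lfloor1/(25K_1w^2)\rfloor$. If $k\ge1$, then $w\le1/(5\sqrt k)$, so (3.7) gives $\lambda_k\le4w^2q$ and $K_1k\lambda_k\le q$. By (3.6), the first $k$ iterations are completed within $n$ evaluations. Since $k\ge1/(50K_1w^2)$, (3.5) yields
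$$\operatorname{res}(\hat x_n)\le24\sqrt{50K_1}\,Rw.$$
If $k=0$, then $5\sqrt{K_1}\,w>1$. As $x_1=P_Cx_0$,
$$\operatorname{res}(\hat x_n)\le\operatorname{res}(x_1)\le\|x_1-P_Fx_0\|\le R\le5\sqrt{K_1}\,Rw.$$
This completes the proof. □

The next theorem gives the lower bounds. Choosing orthogonal directions adaptively and using a shift as a hard contraction are standard techniques [22,23]. We couple such a contraction to a scalar equation. The equation keeps the residual of the pair large, while its values reveal nothing about the solution.

**Theorem 3.3.** *Let $H$ be infinite-dimensional, $C=H$, $x_0\in H$, $N\ge2$, $L\ge1$ and $R>0$. Let $\gamma$ be any gauge, and fix a deterministic method. In each case below, there are $(L,\gamma)$-pseudocontractions $T_1,\dots,T_N$ that have exactly one common fixed point, at distance $R$ from $x_0$, and satisfy the stated inequality.*

(i) *For any given $n\ge1$: $\operatorname{res}(\hat x_n)\ge LR\,\omega_\gamma(n)/192$.*

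(ii) *If $\gamma(1)=1$, for any given $n\ge1$: $\operatorname{res}(\hat x_n)\ge LR$.*

(iii) *If $H$ is nonseparable and $\gamma$ is not admissible: $\inf_n\operatorname{res}(\hat x_n)>0$.*

**Proof.** We may take $x_0=0$. We construct $1$-Lipschitz operators $A_i$ satisfying (1.4) with $L=1$, and put $T_i=I-LA_i$.

(i) Write $H=H_0\oplus\mathbb R$, and set
$$q=1-\frac1{4n},\qquad\alpha=\frac{\omega_\gamma(n)}{24}\le\frac18.$$
For an orthonormal sequence $e_0,e_1,\dots$ in $H_0$, to be chosen below, define
$$Sx=R\sqrt{1-q^2}\,e_0+q\sum_{j\ge0}\langle x,e_j\rangle e_{j+1},\qquad p=R\sqrt{1-q^2}\sum_{j\ge0}q^je_j.$$
Then $S$ is a $q$-contraction of $H_0$ with fixed point $p$, and $\|p\|=R$. Put $f(x)=\alpha\min\{R/2,\|x-p\|\}$ and
$$A_1(x,u)=\tfrac13\big(x-Sx,\;u-f(x)\big),\qquad A_i(x,u)=(0,u)\quad(i\ge2). \tag{3.8}$$
The only common zero is $(p,0)$. For $i\ge2$, $A_i$ is monotone and $1$-Lipschitz. The Lipschitz constant of $A_1$ is at most $(1+\sqrt2)/3<1$.

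We verify (1.4) for $A_1$. Let $\Delta$ denote the increment between two distinct points, and put
$$X=\|\Delta x\|,\qquad Z=\|(\Delta x,\Delta u)\|,\qquad w=\Delta u-\Delta f.$$
Then $|w|\le3\|\Delta A_1\|$, and
$$3\langle\Delta A_1,(\Delta x,\Delta u)\rangle\ge\frac{X^2}{4n}+w^2-\alpha|w|X. \tag{3.9}$$
The right side is nonnegative unless $0<|w|<\alpha X$. In that case $|\Delta u|\le2\alpha X$, so $Z\le2X$ and
$$0<t:=\frac{|w|}{6X}\le\frac{\|\Delta A_1\|}Z\le1.$$
Since $24\alpha\le\gamma(t)+t+1/(nt)$, the right side of (3.9) equals
$$|w|X\Big(\frac1{24nt}+6t-\alpha\Big)\ge-\gamma(t)|w|X\ge-3\gamma\Big(\frac{\|\Delta A_1\|}Z\Big)\|\Delta A_1\|\,Z.$$
This proves (1.4).

We now choose the $e_j$. Let $x^1,\dots,x^n$ be the $H_0$-components of the queries, and let $x^{n+1}$ be that of $\hat x_n$. Start with any unit vector $e_0$. When $x^k$ is named, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1},x^1,\dots,x^k$. If $k\le n$, answer the query by (3.8), using the values
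$$Sx^k=R\sqrt{1-q^2}\,e_0+q\sum_{j<k}\langle x^k,e_j\rangle e_{j+1},\qquad f(x^k)=\frac{\alpha R}2.$$
Afterwards, continue the orthonormal sequence with vectors orthogonal to all the $x^k$.

Since $x^k\perp e_j$ for $j\ge k$, the stated value of $Sx^k$ is correct. For the same reason,
$$\|x^k-p\|\ge q^kR\ge\Big(1-\frac{n+1}{4n}\Big)R\ge\frac R2,\qquad k\le n+1,$$
so the stated value of $f(x^k)$ is correct as well. Writing $\hat x_n=(x^{n+1},u)$, we obtain
$$\frac{\operatorname{res}(\hat x_n)}L\ge\max\Big\{\frac13\Big|u-\frac{\alpha R}2\Big|,\;|u|\Big\}\ge\frac{\alpha R}8=\frac{R\,\omega_\gamma(n)}{192}.$$

(ii) Fix a unit vector $b$ and a linear isometry $V:H\to b^\perp$. Answer all queries as if every $A_i$ were $x\mapsto Vx-Rb$. Then choose a unit vector $e$ orthogonal to the $n$ queries and to $\hat x_n$, and define
$$Ux=V(x-\langle x,e\rangle e)+\langle x,e\rangle b,\qquad A_ix=U(x-Re).$$
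The mapping $U$ is a linear isometry. Since $\gamma(1)=1$, (1.4) follows from the Cauchy–Schwarz inequality. The only zero is $Re$. For $x\perp e$, we have $A_ix=Vx-Rb$ and $\|A_ix\|\ge R$. So the answers were correct, and $\operatorname{res}(\hat x_n)\ge LR$.

(iii) In a nonseparable space, every countable set has a nonzero orthogonal complement. If $\gamma(1)=1$, the construction in (ii) therefore applies to the entire infinite run.

If $\gamma(0)>0$, use (3.8) with $S=I$ and $\alpha=\gamma(0)$. Answer all queries as if $f\equiv\alpha R/2$. Then choose $p\in H_0$ of norm $R$, orthogonal to the $H_0$-components of all queries and outputs. The function $f(x)=\alpha\min\{R/2,\|x-p\|\}$ agrees with all the answers, and $(p,0)$ is the only common zero. The operator $A_1$ is again $1$-Lipschitz, and (1.4) holds because
$$3\langle\Delta A_1,(\Delta x,\Delta u)\rangle\ge-\alpha|w|X\ge-3\gamma(0)\|\Delta A_1\|\,Z.$$
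As in (i), $\operatorname{res}(\hat x_n)\ge LR\gamma(0)/8$ for every $n$. □

Fix an infinite-dimensional $H$, with $C=H$, and fix $x_0,L,\gamma$ and $N$. Define the optimal worst-case residual by
$$E_n=\inf_{\text{methods}}\ \sup_{T_1,\dots,T_N}\frac{\operatorname{res}(\hat x_n)}{L\operatorname{dist}(x_0,F)}.$$
The infimum is over deterministic methods. The supremum is over families of $(L,\gamma)$-pseudocontractions with $F\ne\emptyset$ and $x_0\notin F$.

**Corollary 3.4.** *Let $N\ge2$, $L\ge1$, and let $\gamma$ be a gauge. The following are equivalent.*

(a) *$\gamma(0)=0$ and $\gamma(1)<1$.*

(b) *For every Hilbert space, every nonempty closed convex subset $C$ and every $x_0$, some deterministic method converges strongly to a common fixed point for all families of $N$ $(L,\gamma)$-pseudocontractions on $C$ that have one.*

(c) *$E_n\to0$.*

*If $\gamma$ is concave and admissible and satisfies (1.6), then $E_n\asymp\omega_\gamma(n)$, with constants depending only on $\gamma$ and $N$. In particular,*
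$$E_n\asymp n^{-a/(1+a)}\qquad\text{for }\gamma(t)=ct^a,\quad0<c<1,\quad0<a\le1.$$

**Proof.** Theorem 3.1, with the latest iterate as output, shows that (a) implies (b). Theorem 3.3(iii) gives the converse. Since $\omega_\gamma(n)\ge\gamma(0)$, parts (i) and (ii) of Theorem 3.3 show that (c) implies (a).

If (a) holds, then
$$\bar\gamma(t)=\min\Big\{\gamma(1),\ \inf_{\lambda>0}\big(\eta_\gamma(\lambda)+\lambda t/4\big)\Big\}$$
is a concave admissible gauge with $\bar\gamma\ge\gamma$. Since $\omega_{\bar\gamma}(q)\to0$ as $q\to\infty$, Theorem 3.2 applied to $\bar\gamma$ gives (c).

The two-sided estimate combines Theorem 3.2 for $s=0$ with Theorem 3.3(i). For $\gamma(t)=ct^a$, the minimum in (1.7) is comparable to $\min_t\{t^a+1/(nt)\}$, which has order $n^{-a/(1+a)}$. □

**Remark 3.2.** The slow rates come from the presence of a second mapping. Suppose that $N=1$, $L=1$, and $\gamma$ is admissible and satisfies (1.6). Let $y$ be the step from $P_Cx_0$ given by Lemma 2.5. Applying (2.1) to $y$ and $P_Fx_0$ gives
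$$\lambda\|Ay\|\le MR+\tfrac18\lambda\|Ay\|.$$
Thus residual $O(R/n)$ is attainable for one mapping, for every exponent $a$ in Corollary 3.4.

**Remark 3.3.** For a concave admissible gauge that violates (1.6), and $N\ge2$, we have proved only that
$$\omega_\gamma(n)/192\le E_n\le K_s\,\omega_\gamma(n^{1/(1+s)})\qquad\text{for every }s>0.$$
These bounds still match if $\gamma(t)\asymp(\log(1/t))^{-b}$ near zero, where $b>0$. In that case they give $E_n\asymp(\log n)^{-b}$ for $n\ge2$. We do not determine the optimal dependence on $N$, and the lower bounds concern deterministic methods only. Also, (1.4) is a condition on all pairs of points, so our results do not contain the weak Minty results of [12,13].

Finally, we apply Theorem 3.1 to common zeros of operators that need not be monotone.

**Theorem 3.5.** *Let $\{A_i\}$ be a finite or countable family of operators on $H$ with $\Omega=\bigcap_iA_i^{-1}(0)\ne\emptyset$. Suppose that $A_i$ is $L_i$-Lipschitz, $L_i\ge1$, and satisfies (1.4) with $L_i$ and an admissible gauge $\gamma_i$. Run (1.5) with $C=H$ and $v_n=\lambda_nL_{i_n}^{-1}A_{i_n}y_n$, under conditions (i) and (ii) of Theorem 3.1. Then $x_n\to P_\Omega x_0$.*

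**Proof.** Each $T_i=I-A_i$ is an $(L_i,\gamma_i)$-pseudocontraction on $H$, and $\bigcap_iF(T_i)=\Omega$. The conclusion follows from Theorem 3.1. □

## References

[1] F.E. Browder, W.V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, J. Math. Anal. Appl. 20 (1967) 197–228.

[2] P.L. Combettes, T. Pennanen, Proximal methods for cohypomonotone operators, SIAM J. Control Optim. 43 (2004) 731–742.

[3] J. Diakonikolas, C. Daskalakis, M.I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, in: Proc. AISTATS, 2021.

[4] S. Ishikawa, Fixed points by a new iteration method, Proc. Amer. Math. Soc. 44 (1974) 147–150.

[5] K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, J. Math. Anal. Appl. 279 (2003) 372–379.

[6] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008) 276–286.

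[7] H.Y. Zhou, Convergence theorems of fixed points for Lipschitz pseudo-contractions in Hilbert spaces, J. Math. Anal. Appl. 343 (2008) 546–556.

[8] Y.H. Yao, Y.C. Liou, G. Marino, A hybrid algorithm for pseudo-contractive mappings, Nonlinear Anal. 71 (2009) 4997–5002.

[9] Y.C. Tang, J.G. Peng, L.W. Liu, Strong convergence of shrinking projection methods for a family of pseudocontractive mappings in Hilbert spaces, Math. Comput. Modelling 54 (2011) 3083–3089.

[10] H. Zegeye, N. Shahzad, An algorithm for a common fixed point of a family of pseudocontractive mappings, Fixed Point Theory Appl. 2013 (2013), Article 234.

[11] M.O. Uba, A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints, arXiv:2606.00575, 2026.

[12] A. Alacaoglu, D. Kim, S.J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, arXiv:2402.05071, 2024.

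[13] T. Pethick, I. Mavrothalassitis, V. Cevher, Efficient interpolation between extragradient and proximal methods for weak MVIs, in: Proc. ICLR, 2025.

[14] B. Evens, P. Pas, P. Latafat, P. Patrinos, Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity, arXiv:2305.03605, 2023.

[15] E.K. Ryu, R. Hannah, W. Yin, Scaled relative graph: nonexpansive operators via 2D Euclidean geometry, arXiv:1902.09788, 2019.

[16] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999) 323–345.

[17] M.V. Solodov, B.F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, Math. Program. 87 (2000) 189–202.

[18] T.H. Kim, H.K. Xu, Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups, Nonlinear Anal. 64 (2006) 1140–1152.

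[19] V. Barbu, Nonlinear Semigroups and Differential Equations in Banach Spaces, Noordhoff, Leyden, 1976.

[20] W.R. Mann, Mean value methods in iteration, Proc. Amer. Math. Soc. 4 (1953) 506–510.

[21] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[22] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[23] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, in: Proc. ICML, 2022.
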